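# k-Motiflets at the √2 Threshold: Optimal Ratios and Optimal Running Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-Motiflet of a time series is a set of $k$ non-overlapping subsequences whose largest pairwise distance is as small as possible. Schäfer and Leser introduced this notion, proposed a 2-approximation, and asked for a proof that the problem is NP-hard.

We determine which ratios can be achieved, and at what cost. For a series of length $n$ and any fixed $r$, the ratio $\sqrt{2+2/r}$ is achievable in time $O(n^{r+1}\log n)$. The ratio $\sqrt2$ itself is achievable in time $n^{O(\log n)}$. Every smaller constant ratio is NP-hard. Under the Exponential Time Hypothesis, both running times are optimal up to a constant factor in the exponent: ratio $\sqrt2+\varepsilon$ requires time $n^{\Omega(1/\varepsilon)}$, and ratio $\sqrt2$ requires time $n^{\Omega(\log n)}$. All results hold for sliding windows of a single series under the z-normalized Euclidean distance.

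## 1 Introduction

Many time series (TS) contain a short shape that recurs with small variations, such as a heartbeat or a step. Motif discovery is the task of finding these shapes without supervision. Schäfer and Leser [1] made it an optimization problem: given a length $l$ and a number $k$, choose $k$ non-overlapping subsequences of length $l$ that minimize the *extent*, their maximum pairwise distance. An optimal choice is called a top $k$-Motiflet.

The main theoretical claim of [1] is a 2-approximation in time $O(kn^2+nk^2)$. The exact algorithm given there is exponential in $k$, and NP-hardness is left open. For point sets without an overlap rule, Afshani and Hatami [2] obtained a $(\sqrt2+\varepsilon)$-approximation and proved hardness below $\sqrt{4/3}$. This leaves three questions for $k$-Motiflets. Is $\sqrt2$ the true threshold? Can it be attained? How expensive is it to approach?

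We answer all three. Below, $N\ge n$ is the bit length of the input, logarithms have base 2, and ETH is the Exponential Time Hypothesis.

**Theorem 1.** *The following holds for the $k$-Motiflet problem.*

- **(a)** *For each fixed integer $r\ge1$, a $\sqrt{2+2/r}$-approximation can be computed in time $O(n^{r+1}\min\{k,\log n\})$. In particular, ratio $\sqrt2+\varepsilon$ takes time $n^{O(1/\varepsilon)}$.*
- **(b)** *A $\sqrt2$-approximation can be computed in time $n^{2\log n+O(1)}$.*
- **(c)** *For each fixed $1\le\gamma<\sqrt2$, computing a $\gamma$-approximation is NP-hard.*
- **(d)** *Under ETH, there is a constant $c>0$ such that no $\sqrt2$-approximation runs in time $O(N^{c\log N})$, and for each fixed $0<\varepsilon<c$, no $(\sqrt2+\varepsilon)$-approximation runs in time $O(N^{c/\varepsilon})$.*

Our contributions are as follows:

1. We lower the ratio from 2 to $\sqrt3$ in nearly cubic time, and to $\sqrt2+\varepsilon$ in polynomial time (Section 4.2). This part adapts known enclosing-ball techniques to the overlap rule.
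2. We remove the $\varepsilon$ with a branching algorithm that runs in quasi-polynomial time (Section 4.3). It also gives ratio exactly $\sqrt2$ for the problem of [2].
3. We show that the overlap rule can express any monotone Boolean formula. This settles the NP-hardness question of [1], with the optimal factor (Section 5).
4. We prove matching lower bounds on the running time at and above the threshold (Section 6). Thus, under ETH, a constant ratio is achievable in polynomial time if and only if it is strictly greater than $\sqrt2$.

## 2 Background and Definitions

We first recall the problem from [1], and then describe two routines for handling overlaps.

### 2.1 k-Motiflets

**Definition 1.** *Subsequence:* Let $T=(t_1,\dots,t_n)$ be a real TS and $l\ge2$. Its subsequences are $S_i=(t_i,\dots,t_{i+l-1})$ for $1\le i\le n-l+1$. We say that $S_i$ and $S_j$ *overlap* if $|i-j|\le l/2$.

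**Definition 2.** *z-normalized Euclidean distance:* For $v\in\mathbb R^l$, let $\bar v$ be $v$ with its mean subtracted from every entry, and let $\nu(v)=\bar v/\|\bar v\|$. Then
$$\operatorname{zED}(S_i,S_j)=\sqrt l\,\|\nu(S_i)-\nu(S_j)\|.$$

We assume that no subsequence is constant, so that all distances are defined.

**Definition 3.** *Top $k$-Motiflet:* Let $k\ge2$. A set of $k$ pairwise non-overlapping subsequences is *feasible*. Its *extent* is its largest pairwise distance. A top $k$-Motiflet is a feasible set of minimum extent, and we denote this minimum by $\mathrm{OPT}$. A *$\gamma$-approximation* is a feasible set of extent at most $\gamma\cdot\mathrm{OPT}$.

We assume that a feasible set exists.

**Definition 4.** *ETH* [3]: There is $\delta>0$ such that no deterministic algorithm decides 3-SAT on $M$ variables in time $O(2^{\delta M})$.

As in [1], our upper bounds count arithmetic operations, and the distance matrix is computed in time $O(n^2)$. On integer input, each comparison made by our algorithms involves a number of square roots that depends only on $r$. The overhead on a Turing machine is therefore $O_r(1)\cdot N^{O(1)}$. Our lower bounds are for Turing machines with integer input in binary.

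### 2.2 Selecting Non-Overlapping Subsequences

SELECT$(V)$ scans a set $V$ of subsequences by increasing offset and keeps each one that does not overlap the last one kept. It succeeds once it has kept $k$. By induction, the $j$-th offset kept is at most the $j$-th offset of any feasible subset of $V$. Hence SELECT finds a feasible subset whenever one exists, in time $O(n)$.

BOTTLENECK$(\omega)$ takes a weight $\omega_i\ge0$ for each subsequence and returns a feasible set whose maximum weight is smallest. Binary search over the sorted weights with SELECT does this in time $O(n\log n)$. Alternatively, let $F(i,j)$ be the optimum for choosing $j$ of the first $i$ subsequences. The recurrence
$$F(i,j)=\min\bigl\{F(i-1,j),\ \max\{\omega_i,\ F(i-\lfloor l/2\rfloor-1,\ j-1)\}\bigr\},$$
with $F(i,0)=0$ and $F(i,j)=\infty$ for $i\le0<j$, takes time $O(kn)$.

## 3 Related Work

| Problem | Ratio | Upper bound | Lower bound | Source |
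|---|---|---|---|---|
| $k$-Motiflets | $2$ (see Section 5.1) | $O(kn^2+nk^2)$ | | [1] |
| Points, no overlap rule | $\sqrt2+\varepsilon$ | polynomial | | [2] |
| Points, no overlap rule | $<\sqrt{4/3}$ | | NP-hard | [2] |
| $k$-Motiflets | $\sqrt2+\varepsilon$ | $n^{O(1/\varepsilon)}$ | $n^{\Omega(1/\varepsilon)}$ under ETH | this paper |
| $k$-Motiflets | $\sqrt2$ | $n^{O(\log n)}$ | $n^{\Omega(\log n)}$ under ETH | this paper |
| $k$-Motiflets | $<\sqrt2$ | | NP-hard | this paper |

*Table 1: Guarantees for choosing $k$ objects of small diameter.*

Work following [1] has treated multivariate series [4] and the search for good collections of Motiflets [5]. We know of no earlier ratio below 2 and no earlier hardness proof for $k$-Motiflets.

The closest geometric result is that of Afshani and Hatami [2]. The constant $\sqrt2$ comes from Jung's theorem: a Euclidean set of diameter $d$ lies in a ball of radius $d/\sqrt2$. The center of such a ball can be approximated from a few points [6, 7], which also yields approximation schemes for the smallest ball containing $k$ points [8]. Lemma 2 analyzes the iteration of Bădoiu and Clarkson [7] directly in terms of the diameter. For the different problem of partitioning points into three clusters of small diameter, Fleischmann et al. [9] proved hardness within 1.304.

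The branching in Section 4.3 follows the halving strategy of Yannakakis for Clique versus Independent Set [10]. A related quasi-polynomial bound holds for disambiguating partial concept classes [11]. Nearly matching combinatorial lower bounds are due to Balodis et al. [12], and matching ones to Pabbaraju [13]. From [12] we take the idea of a certificate that intersects almost all other certificates and records additional data for the few it misses. We need computational lower bounds with a quantitative Euclidean gap, so we give our own constructions and use none of these results as a black box.

Three further ingredients are classical. The grid in Section 5.2 resembles the encoding of formulas as mazes [14]. Lemma 6 uses the correspondence between formulas and protocols of Karchmer and Wigderson [15]. Section 6.3 uses low-degree extensions [16].

## 4 Approximate k-Motiflets

In this section we identify $S_i$ with the point $\sqrt l\,\nu(S_i)$, so that zED is the Euclidean distance. Points with different offsets count as different elements.

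### 4.1 Intuition

The algorithm of [1] searches around a single subsequence, and the triangle inequality then loses a factor 2. A mean of several subsequences is a better center, and our first algorithm tries all means of $r$ subsequences.

No bounded $r$ gives the guarantee $\sqrt2$, so the second algorithm uses no center. It shrinks a set of candidates until no two are too far apart. Each time it guesses that a suitable subsequence belongs to the optimum, at least half of the offending pairs disappear.

### 4.2 The Anchor Algorithm

**Algorithm 1: ANCHORS$(T,k,l,r)$**

1. Compute the distance matrix.
2. For every tuple $(a_1,\dots,a_r)$ of subsequences, with repetitions allowed:
   - let $c$ be its mean, and set $\omega_i=\|S_i-c\|^2$ for all $i$;
   - run BOTTLENECK$(\omega)$.
3. Return the set whose maximum weight was smallest.

#### 4.2.1 Complexity

The weights can be read off the distance matrix, since
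$$\|x-c\|^2=\frac1r\sum_j\|x-a_j\|^2-\frac1{2r^2}\sum_{j,j'}\|a_j-a_{j'}\|^2 .$$
For fixed $r$, each of the at most $n^r$ tuples therefore costs $O(n\min\{k,\log n\})$.

#### 4.2.2 $\sqrt{2+2/r}$-Approximation

**Lemma 2.** *Let $S$ be a finite Euclidean set of diameter $d$. There are $a_1,\dots,a_r\in S$ whose mean $c_r$ satisfies $\|x-c_r\|^2\le\frac{r+1}{2r}d^2$ for all $x\in S$.*

*Proof.* For $r=1$, any point of $S$ works. Given $c_r$, let $a_{r+1}$ be a point of $S$ farthest from $c_r$, at distance $\rho$. With $\lambda=1/(r+1)$, every $x\in S$ satisfies
$$\begin{aligned}\|x-c_{r+1}\|^2&=(1-\lambda)\|x-c_r\|^2+\lambda\|x-a_{r+1}\|^2-\lambda(1-\lambda)\rho^2\\&\le(1-\lambda)^2\rho^2+\lambda d^2\ \le\ \Bigl(\frac r{2(r+1)}+\frac1{r+1}\Bigr)d^2=\frac{r+2}{2(r+1)}d^2.\qquad\square\end{aligned}$$

Apply the lemma to a top $k$-Motiflet. For the resulting tuple, BOTTLENECK finds a set of maximum weight at most $\frac{r+1}{2r}\mathrm{OPT}^2$. The returned set thus lies in a ball of at most this squared radius, and its extent is at most $\sqrt{2+2/r}\cdot\mathrm{OPT}$. This proves Theorem 1(a).

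### 4.3 The Branching Algorithm

Fix a guess $d$ for OPT. Call a pair of subsequences *far* if their distance exceeds $\sqrt2\,d$. For a set $V$ and $v\in V$, let $V_v=\{x\in V:\|x-v\|\le d\}$.

**Algorithm 2: BRANCH$(V,d)$**

1. If $V$ contains no far pair, return the result of SELECT$(V)$.
2. Take a far pair $\{a,a'\}\subseteq V$. Choose $v\in\{a,a'\}$ to minimize the number of far pairs in $V_v$.
3. Run BRANCH$(V_v,d)$ and BRANCH$(V\setminus\{v\},d)$. Return a feasible set if either call finds one.

We run BRANCH on the set of all subsequences, for the entries $d$ of the distance matrix in increasing order, and stop at the first success.

#### 4.3.1 Complexity

**Lemma 3.** *The set $V_v$ chosen in step 2 contains at most half of the far pairs of $V$.*

*Proof.* Any points $a,a',x,x'$ satisfy
$$\|a-a'\|^2+\|x-x'\|^2\le\|a-x\|^2+\|a-x'\|^2+\|a'-x\|^2+\|a'-x'\|^2,$$
because the two sides differ by $\|a+a'-x-x'\|^2$. If $\{x,x'\}$ were a far pair in $V_a\cap V_{a'}$, the left side would exceed $4d^2$ and the right side would not. So $V_a$ and $V_{a'}$ have no far pair in common. $\square$

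Both recursive calls remove an element, so a root-to-leaf path has at most $n$ steps. There are at most $n^2/2$ far pairs initially. By Lemma 3, at most $2\log n$ steps of a path pass to $V_v$. The positions of these steps determine the leaf, so there are at most $(n+1)^{2\log n}$ leaves. Each call takes polynomial time, and there are at most $n^2$ guesses. The total time is $n^{2\log n+O(1)}$.

#### 4.3.2 $\sqrt2$-Approximation

Any set returned for the guess $d$ has extent at most $\sqrt2\,d$. Now let $d=\mathrm{OPT}$, and suppose that $V$ contains a top $k$-Motiflet $S$. If $v\in S$, then $S\subseteq V_v$. Otherwise $S\subseteq V\setminus\{v\}$. Hence some leaf contains $S$, and SELECT succeeds there. The first success therefore has $d\le\mathrm{OPT}$. This proves Theorem 1(b).

Replacing SELECT by the test $|V|\ge k$ gives the same guarantee for point sets without an overlap rule.

## 5 Hardness Below the Threshold

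Sliding windows share most of their entries, so their distances cannot be chosen freely. We first show how to prescribe them approximately, and then use the overlap rule to evaluate formulas.

### 5.1 From Vectors to Time Series

**Lemma 4.** *Given $p_1,\dots,p_J\in\mathbb Z^D$ and integers $H\ge2$ and $K\ge1$, one can construct an integer TS, a length $l$, and marked subsequences $W_1,\dots,W_J$ such that, for some $\lambda>0$:*

1. *$W_j$ and $W_{j'}$ overlap if and only if $|j-j'|<H$;*
2. *$\bigl|\lambda\operatorname{zED}(W_j,W_{j'})-\|p_j-p_{j'}\|\bigr|\le1/K$ for all $j,j'$;*
3. *$\lambda\operatorname{zED}(S,S')\ge K$ for any two different subsequences that are not both marked.*

*The time is polynomial in $H$, $\log K$ and the bit length of the vectors.*

*Proof.* Put $G=JK$, $m=2D+2$, $l=2m(H-1)$ and
$$y_j=(1,\ j,\ Gp_j,\ -Gp_j)\in\mathbb Z^m .$$
Let $Y$ be the largest absolute value of an entry of any $y_j$. Let $B=(lYGK)^{c_0}$, where $c_0$ is a sufficiently large absolute integer constant. Define
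$$T=(\underbrace{0,\dots,0}_{l-2},\ By_1,\ B^2y_2,\ \dots,\ B^Jy_J,\ B^{J+1}).$$
Its entries have $O(J\log B)$ bits. Let $W_j$ be the subsequence ending at the entry $B^{j+1}$ that directly follows the block $B^jy_j$. The offsets of $W_j$ and $W_{j'}$ differ by $m|j-j'|$, which gives property 1.

*Property 2.* Let $e_l$ be the last unit vector of $\mathbb R^l$, and let $\hat y_j=(0,\dots,0,y_j,0)\in\mathbb R^l$. Up to an error of at most $Y/B^2$ in each entry, $W_j/B^{j+1}$ equals $e_l+\hat y_j/B$.

Let $\kappa=\|\bar e_l\|\in[1/\sqrt2,1]$, and let $\Pi$ be the orthogonal projection onto the complement of $\operatorname{span}(\mathbf 1,e_l)$. For small $h$, Taylor expansion gives $\nu(e_l+h)=\nu(e_l)+\Pi h/\kappa+O(\|h\|^2)$, with an absolute constant. Hence
$$\nu(W_j)-\nu(W_{j'})=\frac{\Pi(\hat y_j-\hat y_{j'})}{\kappa B}+O(lY^2/B^2).$$
Apart from the single entry $j-j'$, the vector $\hat y_j-\hat y_{j'}$ has sum zero, last entry zero, and norm $\sqrt2\,G\|p_j-p_{j'}\|$. This part is fixed by $\Pi$. With $\lambda=\kappa B/(G\sqrt{2l})$, the error in property 2 is therefore at most
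$$\frac J{\sqrt2\,G}+O(lY^2/B)\le\frac1K .$$

*Property 3.* An unmarked subsequence ends at entry $s$ of some block $j$, where $2\le s\le m$. Define its *prototype* to be $(0,\dots,0,y_{j,1},\dots,y_{j,s})$. The prototype of a marked subsequence is $e_l$. After positive scaling, each subsequence differs from its prototype $v$ by at most $Y/B$ in each entry. Since $v$ has an entry 0 and an entry 1, we have $\|\bar v\|\ge1/\sqrt2$. So the subsequence is not constant, and its image under $\nu$ is within $O(\sqrt l\,Y/B)$ of $\nu(v)$.

The prototype of an unmarked subsequence determines $s$ and $j$, and it differs from $e_l$. Thus $S$ and $S'$ have different prototypes $v$ and $v'$. Both begin with 0 and have first nonzero entry 1, so $\bar v$ and $\bar v'$ are linearly independent.

The vectors $l\bar v$ and $l\bar v'$ are integral and have norm at most $l^2Y$. Their Gram determinant is at least 1, so the sine of their angle is at least $(l^2Y)^{-2}$. It follows that $\|\nu(S)-\nu(S')\|\ge\frac12(l^2Y)^{-2}$, and hence
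$$\lambda\operatorname{zED}(S,S')\ge\frac{B}{4G\,l^4Y^2}\ge K.\qquad\square$$

**Remark.** The algorithm of [1] extends each subsequence greedily by its nearest non-overlapping neighbors. The factor 2 follows from the triangle inequality when overlaps do not interfere with this choice, but it can fail otherwise.

To see this, apply Lemma 4 to $e_1,0,e_2,0,e_3,0,e_4$ with $H=2$ and $K\ge5$, and let $k=4$. The only feasible set of marked subsequences is $\{W_1,W_3,W_5,W_7\}$, and its extent is at most $2/\lambda$. For each of its members, the nearest non-overlapping neighbor is some $W_j$ with $j$ even. So every feasible greedy candidate contains an unmarked subsequence and has extent at least $(K/2)\,\mathrm{OPT}$. Algorithm 1 with $r=1$ restores the factor 2 within the time bound of [1].

### 5.2 From Formulas to Motiflets

A *monotone formula* $\Phi$ is a tree of binary AND and OR gates. Our formulas have leaves labeled by integer vectors, with repetitions allowed. A set $Z$ of vectors *satisfies* $\Phi$ if $\Phi$ is true when exactly the leaves with labels in $Z$ are set to true.

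**Lemma 5.** *Let $1\le\gamma\le2$, and let $\alpha,\beta$ be positive integers with $\gamma^2\alpha\le\beta-1$. Given a monotone formula $\Phi$ with $k\ge2$ leaves, one can construct in polynomial time a $k$-Motiflet instance with the following property. Suppose some $Z$ satisfies $\Phi$ and has $\operatorname{diam}(Z\cup\{0\})^2\le\alpha$. Then from any $\gamma$-approximation one can read off a set $Z'$ that satisfies $\Phi$ and has $\operatorname{diam}(Z')^2<\beta$.*

*Proof.* We build a $k\times k$ grid whose diagonal cells are the leaves of $\Phi$. Every other cell is either *free* or *blocked*. A *path* chooses one unblocked cell in each column, with non-decreasing row numbers. We maintain the following invariant:

> $Z$ satisfies the formula if and only if there is a path all of whose leaf cells have labels in $Z$.

A single leaf is a $1\times1$ grid. For a gate with inputs $\Phi_1$ and $\Phi_2$, place their grids, of sizes $k_1$ and $k_2$, one after the other along the diagonal.

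For an AND gate, block all other cells. A path is then a path of the first grid followed by a path of the second.

For an OR gate, free the cells of row $k_1+1$ in the first $k_1$ columns and the cells of row $k_1$ in the last $k_2$ columns. Block the remaining new cells. A path of the first grid can be continued along row $k_1$, and a path of the second can be preceded by row $k_1+1$. Conversely, a path that avoids row $k_1+1$ in the first $k_1$ columns contains a path of the first grid. A path that uses this row cannot return to row $k_1$, so it contains a path of the second grid. This proves the invariant.

Give the cell in column $t$ and row $\rho$ the index $j=(t-1)k+\rho$. A set of $k$ cells has pairwise index gaps of at least $k$ exactly when it has one cell per column and its rows are non-decreasing.

Let $p_j$ be the label of a leaf cell, $0$ for a free cell, and $jKe^*$ for a blocked cell. Here $K=6\beta$, and $e^*$ is the unit vector of a new coordinate. Apply Lemma 4 with $H=k$. The first row shows that a feasible set always exists.

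If $Z$ is as in the statement, its path gives $\lambda\,\mathrm{OPT}\le\sqrt\alpha+1/K$. The extent $d$ of a $\gamma$-approximation then satisfies
$$\lambda d+\frac1K\le\sqrt{\beta-1}+\frac3K<\sqrt\beta\le K .$$
By Lemma 4, all its members are marked, and their vectors have pairwise distances below $\sqrt\beta$. A blocked cell has distance at least $K$ from every other cell, so none is used. The members therefore form a path, and its leaf labels are the required set $Z'$. $\square$

### 5.3 NP-Hardness

Fix $1\le\gamma<\sqrt2$ and an integer $t$ with $2\gamma^2t^2\le4t^2-1$. In a given 3-CNF formula, replace each literal $x_i$ by the leaf $te_i$ and each literal $\neg x_i$ by the leaf $-te_i$. Call the result $\Phi$, and put $\alpha=2t^2$ and $\beta=4t^2$.

A satisfying assignment gives pairwise orthogonal vectors of norm $t$ that satisfy $\Phi$. By Lemma 5, a $\gamma$-approximation then yields a set $Z'$ that satisfies $\Phi$ and contains no pair $\pm te_i$. Any assignment consistent with $Z'$ satisfies the CNF. We can thus decide 3-SAT by attempting this decoding and checking the result. This proves Theorem 1(c).

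## 6 Optimality of the Running Times

### 6.1 Certificate Systems

Section 5.3 compares orthogonal vectors with opposite ones, and this gap is exactly $\sqrt2$. For a larger gap, we make any two vectors of the intended solution *positively* correlated. They must then share information about the assignment. Yet each vector may carry only a small part of the assignment, since all possible vectors are listed in the instance.

**Definition 5.** *Certificate system:* An $(\alpha,\beta)$-system for $M$ Boolean variables consists of the following.

- A finite set of *views* $w$, each with a finite set $F_w$ and a map $\varphi_w:\{0,1\}^M\to F_w$.
- For each variable $i$, a view $w(i)$ and a decoder $\pi_i:F_{w(i)}\to\{0,1\}$ with $\pi_i(\varphi_{w(i)}(x))=x_i$ for all $x$. Two values $f,g\in F_w$ *conflict* if $\pi_i(f)\ne\pi_i(g)$ for some $i$ with $w(i)=w$.
- For each ordered conflicting pair $f,g\in F_w$, a nonempty finite set $P(w,f,g)$ of integer vectors.

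Two conditions are required.

- **(Far)** If $p\in P(w,f,g)$ and $p'\in P(w,g,f)$, then $\|p-p'\|^2\ge\beta$.
- **(Near)** For every $x\in\{0,1\}^M$, one can choose a vector from each set of the form $P(w,\varphi_w(x),g)$ so that the chosen vectors, together with $0$, have squared diameter at most $\alpha$.

We call the vectors chosen in (Near) *honest* for $x$. The *size* of the system is the time needed to list the sets $F_w$, the decoders and all vectors.

**Lemma 6.** *Let $\alpha,\beta,\gamma$ be as in Lemma 5, and suppose we have an $(\alpha,\beta)$-system for $M$ variables. Then the satisfiability of a 3-CNF formula $\psi$ on these variables can be decided with one call to a $\gamma$-approximation algorithm. The bit length of the instance and the remaining work are polynomial in $|\psi|$ and the size of the system.*

*Proof.* For a variable $i$ with view $w=w(i)$ and a bit $a$, define
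$$\Theta(i,a)=\bigvee_{f\in F_w:\ \pi_i(f)=a}\ \ \bigwedge_{g\in F_w:\ \pi_i(g)\ne a}\ \ \bigvee_{p\in P(w,f,g)}p .$$
Obtain $\Phi$ from $\psi$ by replacing each literal "$x_i=a$" with $\Theta(i,a)$.

The honest vectors for $x$ satisfy every $\Theta(i,x_i)$, by the choice $f=\varphi_w(x)$. So if $x$ satisfies $\psi$, they satisfy $\Phi$. Lemma 5 then yields a set $Z'$ that satisfies $\Phi$ and has squared diameter below $\beta$.

Suppose that $Z'$ satisfies both $\Theta(i,0)$ and $\Theta(i,1)$, with outer choices $f$ and $g$ respectively. Then $Z'$ meets both $P(w,f,g)$ and $P(w,g,f)$, contradicting (Far). We may therefore set $x_i=a$ whenever $Z'$ satisfies $\Theta(i,a)$, and set the other variables arbitrarily. This assignment satisfies $\psi$. We accept exactly when the decoding produces a satisfying assignment. $\square$

In both constructions below, a vector of $P(w,f,g)$ is the sum of a *main part* $\mathbf m(w,f,g)$ and a small *link part*. The main parts have a common squared norm $A$ and satisfy $\mathbf m(w,g,f)=-\mathbf m(w,f,g)$. For each view, main parts and link parts use disjoint sets of coordinates. Restricting $p-p'$ to the coordinates of the main parts gives $2\mathbf m(w,f,g)$, so (Far) holds with $\beta=4A$. The link parts serve to bring $\alpha$ below $2A$.

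### 6.2 Ratio Exactly $\sqrt2$

**Lemma 7.** *For $b\ge2$, one can find in time $2^{O(b)}$ linear forms $h_{w,i}:\mathbb F_2^b\to\mathbb F_2$, for $1\le w,i\le b$, with the following property. For every $y\ne0$, the ranks $\rho_w(y)=\min\{i:h_{w,i}(y)=1\}$ exist and satisfy $\sum_w\rho_w(y)\le5b$.*

*Proof.* Treat $w=1,\dots,b$ in turn. Give each $y\ne0$ the weight $(3/2)^{\sum_{w'<w}\rho_{w'}(y)}$. Among the nonzero vectors on which $h_{w,1},\dots,h_{w,i-1}$ vanish, a random form equals 1 on half of the weight in expectation. Choose $h_{w,i}$ by exhaustive search to do at least as well.

As long as such vectors remain, each choice lowers the dimension of the common kernel. So $b$ forms suffice. The vectors with $\rho_w>i$ carry at most a $2^{-i}$ fraction of the weight. Round $w$ therefore multiplies the total weight by at most
$$1+\sum_{i\ge0}\bigl((3/2)^{i+1}-(3/2)^i\bigr)2^{-i}=3 .$$
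At the end, every weight is at most $2^b3^b\le(3/2)^{5b}$. $\square$

**Lemma 8.** *For $M=b^2$ with $b\ge2$, and $A=36b^2(b+1)$, there is a $(2A-2b,\,4A)$-system of size $2^{O(b)}$.*

*Proof.* Split $x$ into blocks $x^1,\dots,x^b\in\mathbb F_2^b$. The views are $w=1,\dots,b$, with $F_w=\mathbb F_2^b$ and $\varphi_w(x)=x^w$. The decoders read single bits, so two values conflict exactly when they differ.

We use orthonormal coordinate vectors $\mathbf c[w,f]$ for $f\in F_w$, and $\mathbf a[w,w',i]$ for $w\ne w'$ and $1\le i\le b$. The coordinate $\mathbf a[w,w',i]$ represents the bit $h_{w',i}(x^w)$. For $f\ne g$, write $\rho_{w'}=\rho_{w'}(f+g)$ and define
$$\mathbf m(w,f,g)=6b\Bigl(\mathbf c[w,f]-\mathbf c[w,g]+\sum_{w'\ne w}(-1)^{h_{w',\rho_{w'}}(f)}\,\mathbf a[w,w',\rho_{w'}]\Bigr).$$
Its squared norm is $A$. It changes sign when $f$ and $g$ are exchanged, because $h_{w',\rho_{w'}}(f+g)=1$. Let $P(w,f,g)$ consist of all vectors
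$$\mathbf m(w,f,g)+\sum_{w'\ne w}\ \sum_{i\le\rho_{w'}}u_{w',i}\,\mathbf a[w',w,i],\qquad u_{w',i}\in\{-1,1\}.$$
The main part uses coordinates with first index $w$, and the link part does not. This gives (Far). By Lemma 7, a link part has at most $5b$ nonzero entries, so the size is $2^{O(b)}$.

For (Near), fix $x$ and choose $u_{w',i}=(-1)^{h_{w,i}(x^{w'})}$. In every honest vector, a nonzero entry at $\mathbf a[w,w',i]$ then has the sign $(-1)^{h_{w',i}(x^w)}$. A nonzero entry at $\mathbf c[w,f]$ is positive exactly when $f=x^w$. Hence no coordinate contributes negatively to the inner product of two honest vectors.

Let $p\in P(w,x^w,g)$ and $p'\in P(w',x^{w'},g')$ be honest.

- If $w=w'$, the coordinate $\mathbf c[w,x^w]$ contributes $36b^2$.
- If $w\ne w'$, put $\rho=\rho_{w'}(x^w+g)$ and $\rho'=\rho_w(x^{w'}+g')$. By symmetry, assume $\rho\ge\rho'$. Then $\mathbf a[w',w,\rho']$ occurs in the link part of $p$ and in the main part of $p'$. It contributes $6b$.

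Thus $\|p-p'\|^2\le2(A+5b)-12b=2A-2b$. Also $\|p\|^2\le A+5b\le2A-2b$. $\square$

Since $2(2A-2b)\le4A-1$, Lemma 6 applies with $\gamma=\sqrt2$. Pad the number of variables to a square and remove repeated clauses. The reduction time and the bit length $N$ are then at most $2^{C\sqrt M}$, for an absolute constant $C$.

A $\sqrt2$-approximation in time $O(N^{c\log N})$ would decide 3-SAT in time $O(2^{cC^2M})$. For $c<\delta/C^2$, this contradicts ETH. This proves the first statement of Theorem 1(d).

### 6.3 Ratio $\sqrt2+\varepsilon$

The relative gain over $\sqrt2$ in Lemma 8 is only of order $1/b^2$, while each view holds a $1/b$ fraction of the assignment. For a tight bound, the gain and this fraction must have the same order. We achieve this by restricting a polynomial to surfaces in $\mathbb F_q^3$, any two of which share a $1/q$ fraction of their points.

**Lemma 9.** *For every prime $q\ge48$ and every $M$, there is an $(8q^2-q,\,16q^2)$-system of size $O_q(1)\cdot2^{O(M/q)}$. The constant in the exponent is absolute.*

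*Proof.* Put $d=\lfloor q/24\rfloor\ge q/48$ and $\Delta=4d\le q/6$.

*Lines.* Fix a non-square $\theta\in\mathbb F_q$. On $\mathbb F_q^2$, define $\langle u,t\rangle=u_1t_1-\theta u_2t_2$ and $Q(u)=\langle u,u\rangle$. This is the norm form of $\mathbb F_{q^2}$, so it takes every value in $\mathbb F_q$ and vanishes only at $0$. For $w\ne w'$, let
$$L(w,w')=\{v\in\mathbb F_q^2:Q(v-w)=Q(v-w')\}.$$
With $t=w'-w$, this is the line $\langle v-w,\ t/Q(t)\rangle=1/2$. The map $t\mapsto t/Q(t)$ is an involution of the nonzero vectors. Hence, for fixed $w$, different $w'$ give different lines.

*Views.* Let $s=\lceil M/(d^3\lfloor\log q\rfloor)\rceil$. Store $x$, padded with zeros, on the grid $\{0,\dots,d-1\}^3$. Each grid point holds $s$ field elements, and each element holds $\lfloor\log q\rfloor$ bits. Interpolate these values by a map $R_x:\mathbb F_q^3\to\mathbb F_q^s$ whose components have degree below $d$ in each variable.

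The views are the points $w\in\mathbb F_q^2$. Let $F_w$ be the set of $s$-tuples of bivariate polynomials of total degree at most $\Delta$, and define
$$\varphi_w(x)(v)=R_x\bigl(v,\,Q(v-w)\bigr).$$
This map has total degree at most $4(d-1)$, so it belongs to $F_w$.

For $0\le z<d$, fix $t_z$ with $Q(t_z)=z$. The *tag* of $f\in F_w$ is
$$\tau_w(f)=\bigl(f(w+t_z)\bigr)_{0\le z<d}\in\mathbb F_q^{sd}.$$
A variable stored at the grid point $(v,z)$ is assigned to the view $w=v-t_z$. Its decoder reads the appropriate bit of $f(w+t_z)$, which equals $R_x(v,z)$ when $f=\varphi_w(x)$. In particular, conflicting values have different tags.

For conflicting $f,g\in F_w$, let $E(w,f,g)$ be the set of views $w'\ne w$ such that $f=g$ on all of $L(w,w')$. Since $\Delta<q$, a nonzero component of $f-g$ is divisible by the equation of each such line. Therefore
$$|E(w,f,g)|\le\Delta .$$
For every other $w'\ne w$, the maps $f$ and $g$ agree on at most $\Delta$ points of $L(w,w')$.

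*Vectors.* We use three families of orthonormal coordinate vectors: $\mathbf a[w,\tau]$ for $\tau\in\mathbb F_q^{sd}$, $\mathbf b[v,z,y]$ for $(v,z)\in\mathbb F_q^3$ and $y\in\mathbb F_q^s$, and $\mathbf c[w,v,f]$ for $v\in\mathbb F_q^2$ and $f\in F_w$. Define
$$\begin{aligned}\mathbf m(w,f,g)={}&q\bigl(\mathbf a[w,\tau_w(f)]-\mathbf a[w,\tau_w(g)]\bigr)\\&+\sum_{v:\,f(v)\ne g(v)}\bigl(\mathbf b[v,Q(v-w),f(v)]-\mathbf b[v,Q(v-w),g(v)]\bigr)\\&+\sum_{v:\,f(v)=g(v)}\bigl(\mathbf c[w,v,f]-\mathbf c[w,v,g]\bigr).\end{aligned}$$
This vector changes sign when $f$ and $g$ are exchanged, and its squared norm is $A=2q^2+2q^2=4q^2$. Let $P(w,f,g)$ consist of all vectors
$$\mathbf m(w,f,g)+\sum_{w'\in E(w,f,g)}\mathbf a[w',u_{w'}],\qquad u_{w'}\in\mathbb F_q^{sd}.$$
The link parts use only coordinates $\mathbf a[w',\cdot]$ with $w'\ne w$. So (Far) holds with $\beta=16q^2$.

*Size.* We have $|F_w|\le q^{s(\Delta+1)^2}$ and $|P(w,f,g)|\le q^{sd\Delta}$. The dimension and the size are thus $q^{O(sd^2)}$. Finally, $sd^2\log q\le d^2\log q+96M/q$, which gives the claimed bound.

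*Condition (Near).* Fix $x$ and choose $u_{w'}=\tau_{w'}(\varphi_{w'}(x))$. Call the coordinates
$$\mathbf a[w,\tau_w(\varphi_w(x))],\qquad\mathbf b[v,z,R_x(v,z)],\qquad\mathbf c[w,v,\varphi_w(x)]$$
*true*. Every honest vector is non-negative on the true coordinates and non-positive on all others. Again, no coordinate contributes negatively to the inner product of two honest vectors.

Let $p\in P(w,f,g)$ and $p'\in P(w',f',g')$ be honest. There are three cases.

- If $w=w'$, the true coordinate $\mathbf a[w,\cdot]$ contributes $q^2$.
- If $w'\in E(w,f,g)$, the true coordinate $\mathbf a[w',\cdot]$ contributes $q$. The case $w\in E(w',f',g')$ is symmetric.
- Otherwise, at least $q-2\Delta$ points $v\in L(w,w')$ satisfy both $f(v)\ne g(v)$ and $f'(v)\ne g'(v)$. For such a point, put $z=Q(v-w)=Q(v-w')$. Both vectors have the entry 1 at $\mathbf b[v,z,R_x(v,z)]$.

In every case the inner product is at least $q-2\Delta$. Hence
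$$\|p-p'\|^2\le2(4q^2+\Delta)-2(q-2\Delta)=8q^2-2q+6\Delta\le8q^2-q .$$
Also $\|p\|^2\le4q^2+\Delta\le8q^2-q$. $\square$

Now let $\varepsilon>0$ be small. By Bertrand's postulate, there is a prime $q\ge48$ with $1/(48\varepsilon)\le q\le1/(24\varepsilon)$. For $\gamma=\sqrt2+\varepsilon$ we have $\gamma^2\le2+3\varepsilon\le2+1/(8q)$, and so
$$\gamma^2(8q^2-q)\le16q^2-q\le16q^2-1 .$$
Lemmas 6 and 9 give a reduction whose time and bit length are $O_\varepsilon(2^{C'\varepsilon M})$, for an absolute constant $C'$.

If $\varepsilon<c$, a $\gamma$-approximation in time $O(N^{c/\varepsilon})$ would decide 3-SAT in time $O_\varepsilon(2^{C'cM})$. For sufficiently small $c<\delta/C'$, this contradicts ETH. The proof of Theorem 1 is complete.

## 7 Conclusion

The approximation threshold of $k$-Motiflets is $\sqrt2$. Every larger ratio is achievable in polynomial time, the threshold itself in quasi-polynomial time, and every smaller ratio is NP-hard. Under ETH, the exponents $1/\varepsilon$ and $\log n$ are optimal up to constant factors.

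These are worst-case results, and we have not evaluated the algorithms experimentally. Our hard instances rely on the overlap rule, so they do not close the gap left in [2] for unconstrained point sets. They also have exponentially growing amplitudes, although each entry has only polynomially many bits. It remains open whether the lower bounds hold for polynomially bounded integer entries, and whether a constant ratio below 2 is possible in nearly quadratic time.
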